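\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vect}{vec}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Po}{\mathbb{P}^{\circ}}
\newcommand{\cP}{\mathcal{P}_n}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{High-dimensional Longitudinal Inference beyond Square-Root Sparsity:\\
The Optimal Working Covariance is a Geometric Mean}
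\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which working covariance should be used for inference on one coefficient of a clustered linear model when the sparsity $s$ is not negligible compared with $\sqrt n/\log p$. Below this level the true error covariance $V$ is the efficient choice. We show that at this level it is no longer minimax, although the model is correctly specified. For Gaussian data with $\log p/\log n\to\infty$, we reduce the minimax problem exactly to a $K\times K$ Gaussian shift with an explicit set of biases, where $K$ is the cluster size. Let $Q$ be the conditional within-cluster covariance of the covariate of interest. If the other covariates have unrestricted within-cluster dependence, no estimator that is efficient in the classical sense is minimax unless $Q\propto V$. For $\sqrt n\ll s\log p\ll n$, the matrix geometric mean of $V$ and $Q$ is then an optimal working covariance, and the minimax error is $(1+o(1))\,s\log p/[n\tr\{(V^{-1}Q)^{1/2}\}]$. For growing clusters the choice affects rates. With independent errors and exchangeable covariates, every classically efficient estimator loses the parametric rate once $s\log p\gg\sqrt n$, while a deliberately misspecified working covariance keeps it up to $s\log p\asymp\sqrt{nK}$, which is the limit for any method.
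\end{abstract}

\section{Introduction}
Generalized estimating equations (GEE) come with a familiar rule: any working covariance gives valid inference, and the true covariance gives the best inference \cite{LZ}. Huey \cite{Huey} carries this rule to $n$ clusters and $p\gg n$ covariates by de-sparsifying a Dantzig selector. That theory needs $s\log p=o(\sqrt n)$, where $s$ bounds the sparsity of the regression vector and of a projection vector $v$. The requirement is strong. In the simulations of \cite{Huey}, the reported sparsity levels give values of $s\log p/\sqrt n$ between $1.4$ and $6.2$.

Some bias is known to be unavoidable at such sparsity levels. We ask a question that arises only with clustered data: \emph{is the true covariance still the right weight?} It is not. The right weight also depends on how the covariates are correlated within a cluster, and we compute it.

\subsection{Related Work}
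De-biased inference for clustered data was developed in \cite{FNL,XS,Huey}, and the efficiency theorem of \cite{Huey} adapts the framework of \cite{JvdG}. The true covariance is also the efficient weight in partially linear models \cite{CZH}, and it is the benchmark for the learned weights of \cite{ZZ}. Young and Shah \cite{YS} choose weights to minimize a sandwich variance. All of these compare estimators whose bias is negligible. Two earlier arguments against the true covariance have different causes from ours. In \cite{PA} the mean model fails when one conditions on the covariates at all visits. The finding of \cite{LC} concerns a particular kernel smoother and disappears with a better one \cite{Wang}. Our mean model is correct, and our lower bounds apply to every estimator.

For independent observations, the rate $n^{-1/2}+s\log p/n$ is established in \cite{RSZZ,CG,JM,BZ}; see \cite{XH} for recent work on general linear functionals. We borrow from \cite{RSZZ,CG} the idea of hiding sparse perturbations in both the coefficients and the design. Bounds that hold up to constants cannot rank working covariances when $K$ is fixed. For that we need the exact set of matrix-valued biases that can be hidden.

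Our limiting problem is of the type solved by Donoho \cite{Donoho}. Armstrong and Koles\'ar \cite{AK} showed that the optimal weighting of moment conditions changes when they may be violated within a set chosen by the analyst, and our finite-dimensional calculations follow their approach. Here no moment condition is violated, and the set is derived from the sparse model. The regression theory of \cite{AKK} assumes a convex parameter space, which excludes sparsity constraints.

\subsection{Notation}
For matrices, $\norm{\cdot}_2$ and $\norm{\cdot}_F$ are the operator and Frobenius norms, $\ip AB=\tr(A^TB)$, and $\preceq$ is the positive semidefinite order. A standard Gaussian matrix has independent $N(0,1)$ entries. For an array $H=(H_m)$ of matrices, $\norm H^2=\sum_m\norm{H_m}_F^2$ and $\supp H=\{m:H_m\ne0\}$. The geometric mean of positive definite $V$ and $Q$ is
\[V\#Q=V^{1/2}(V^{-1/2}QV^{-1/2})^{1/2}V^{1/2},\]
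the positive definite solution of $RV^{-1}R=Q$ \cite{Bhatia}. We write $z_\alpha=\Phi^{-1}(1-\alpha)$, and
\[\ell=s\log p,\qquad \tau_n=\ell/\sqrt n.\]
Estimators and tests may be randomized.

\subsection{Contribution}
\begin{enumerate}
\item We identify a set $\cB$ of $K\times K$ matrices such that one selection rule confines the bias of all GEE scores to $\tau_n\cB$, and every bias in that set can be hidden from all procedures. Both statements hold up to a factor arbitrarily close to one (Theorems \ref{thm:upper} and \ref{thm:lower}).
\item When $\tau_n$ has a finite limit, we obtain the exact minimax risk and the working covariance of the maximin one-sided test. We also prove that classical efficiency is in general incompatible with minimaxity (Theorems \ref{thm:limit} and \ref{thm:weights}).
\item When $\tau_n\to\infty$, we obtain the exact minimax error and a working covariance attaining it. For unrestricted within-cluster dependence this is $V\#Q$ (Theorem \ref{thm:beyond} and Corollary \ref{cor:forms}).
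\item We find the minimax rate for growing clusters with $K^2=o(\log p)$ (Theorem \ref{thm:grow}). In this range, this answers for Gaussian data a question raised in the discussion of \cite{Huey}.
\end{enumerate}
All proofs are in the appendices.

\section{Set-Up}
\subsection{Data and Model}
We observe $n$ iid clusters $Y_i=X_i\beta+\varepsilon_i\in\mathbb R^K$. The target is $\theta=\beta_j\in\mathbb R$. Let $D_i$ be the $j$th column of $X_i$, and let $Z_i$ consist of the other columns $Z_i^1,\dots,Z_i^{p-1}$. For an array $H$ put $Z_i[H]=\sum_mH_mZ_i^m$. We write
\begin{equation}\label{eq:model}
Y_i=\theta D_i+Z_i\gamma+\varepsilon_i,\qquad D_i=Z_i[\Gamma]+U_i .
\end{equation}
The second equation is the regression of $D_i$ on the other covariates at all visits, so each $\Gamma_m$ is $K\times K$.

The model is indexed by a constant $M>1$, positive definite $K\times K$ matrices $V$ and $Q$, and a nonempty compact convex set
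\[\cR\subseteq\cR_{\rm all}:=\{R:M^{-1}Q\preceq R\preceq MQ\}.\]
Here $V$ and $Q$ describe $\varepsilon_i$ and $U_i$, and $\cR$ lists the within-cluster covariances allowed for the nuisance covariates. The choice $\cR_{\rm all}$ imposes only eigenvalue bounds; this is what we mean by unrestricted dependence. A segment $\{cR:c_0\le c\le c_1\}$ covers matrix normal covariates, as simulated in \cite{Huey}. In this section $K,V,Q,\cR$ may vary with $n$.

Let $\mu_1\ge\dots\ge\mu_K$ be the eigenvalues of $V^{-1}Q$, and let $\Delta=1/\tr(V^{-1}Q)$, the classical efficiency bound when $\Gamma=0$. The central object is
\begin{equation}\label{eq:B}
\cB=\bigl\{B\in\mathbb R^{K\times K}:\ \tr(V^{-1}R)\,\tr(Q^{-1}B^TR^{-1}B)\le1\ \text{ for some }R\in\cR\bigr\}.
\end{equation}
For a weight matrix $W$, put $\sigma(W)=\norm{V^{1/2}WQ^{1/2}}_F$ and $\bar b(W)=\norm{V^{1/2}WQ^{1/2}}_2$. By Cauchy--Schwarz,
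\begin{equation}\label{eq:b}
b(W):=\max_{B\in\cB}\ip WB=\max_{R\in\cR}\Bigl\{\frac{\tr(W^TRWQ)}{\tr(V^{-1}R)}\Bigr\}^{1/2}\le\bar b(W).
\end{equation}

\subsection{Method of Inference}
Fix $\delta\in(0,1)$. Let $k_n=\lfloor(sn/\log p)^{1/2}\rfloor$ and $\omega_n^2=(\log p)^{1/2}/K$, and write $|y|_A^2=y^TA^{-1}y$.
\begin{enumerate}
\item Let $\tilde\Gamma$ minimize $\sum_i|D_i-Z_i[\Gamma']|_Q^2$ subject to $|\supp\Gamma'|\le s$, with residuals $\tilde U_i$. Draw an independent standard Gaussian $K\times K$ matrix $\Omega$ and set
\[Y_i^*=Y_i+n^{-1/2}\omega_nV^{1/2}\Omega Q^{-1/2}\tilde U_i .\]
\item Minimize $\sum_i|Y_i^*-tD_i-Z_i\gamma'|_V^2$ over $t$ and $s$-sparse $\gamma'$, and call the minimizing vector $\tilde\gamma$. Let $\tilde\theta$ be the root in $t$ of $\sum_i\tilde U_i^TV^{-1}(Y_i^*-tD_i-Z_i\tilde\gamma)=0$.
\item Let $(\hat S,\hat\gamma,\hat\Gamma)$ minimize
\begin{equation}\label{eq:select}
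\sum_i|Y_i^*-\tilde\theta D_i-Z_i\gamma'|_V^2+\sum_i|D_i-Z_i[\Gamma']|_Q^2+(2+\delta)|S|\log p
\end{equation}
over $|S|\le k_n$ and $\gamma',\Gamma'$ supported in $S$. Put $\hat U_i=D_i-Z_i[\hat\Gamma]$.
\item For a working covariance $\tilde V$, let $\hat T(\tilde V)$ be the root in $t$ of
\begin{equation}\label{eq:gee}
\sum_i\hat U_i^T\tilde V^{-1}(Y_i-tD_i-Z_i\hat\gamma)=0 .
\end{equation}
\end{enumerate}
Equation \eqref{eq:gee} is the projected estimating equation of \cite{Huey}, with $\hat U_i$ in place of $X_i\hat v$. The normal equations for \eqref{eq:select} give $\sum_iZ_i^m\hat U_i^T=0$ for $m\in\hat S$. Hence, with $W=\tilde V^{-1}$,
\begin{equation}\label{eq:err}
\sqrt n\{\hat T(\tilde V)-\theta\}=\frac{\ip W{\hat\Xi}}{\tr(W\hat Q)},\qquad
\hat\Xi=\frac1{\sqrt n}\sum_i(Y_i-\theta D_i)\hat U_i^T,\qquad
\hat Q=\frac1n\sum_iD_i\hat U_i^T=\frac1n\sum_i\hat U_i\hat U_i^T .
\end{equation}

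\begin{remark}[Origin of the steps]
Selecting controls from both equations is due to \cite{BCH}, and a joint penalty appears in \cite{KVW}. The price $2\log p$ per variable is that of \cite{FG}. Regressing on the covariates at all visits follows \cite{Chamberlain}. The perturbation in Step 1 is a low-dimensional form of the randomized response of \cite{TT}. It makes the selection asymptotically independent of the leading noise term in \eqref{eq:err}.
\end{remark}

\subsection{Main Theoretical Results}
Let $\cP$ be the set of laws \eqref{eq:model} satisfying Assumptions \ref{a1}--\ref{a3}. Assumption \ref{a4} is in force throughout.
\begin{assumption}\label{a1}
$Z_i,U_i,\varepsilon_i$ are independent and centered Gaussian, $|\supp\gamma|\le s$, and $|\supp\Gamma|\le s$.
\end{assumption}
\begin{assumption}\label{a2}
$M^{-1}I\otimes Q\preceq\Var(\vect Z_i)\preceq MI\otimes Q$, $\Var(D_i)\preceq MQ$, and $\Var(Z_iu)\in\cR$ for every unit vector $u$.
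\end{assumption}
\begin{assumption}\label{a3}
$(1-\eta_n)V\preceq\Var(\varepsilon_i)\preceq(1+\eta_n)V$ and $(1-\eta_n)Q\preceq\Var(U_i)\preceq(1+\eta_n)Q$.
\end{assumption}
\begin{assumption}\label{a4}
$s\ge1$, $\ \log n+K^2=o(\log p)$, and $\ell/n\le\eta_n\to0$.
\end{assumption}

\begin{remark}[Discussion of assumptions]
Assumption \ref{a3} says that the two covariances are known only up to a factor $1+o(1)$. By conditioning, Theorem \ref{thm:upper} therefore also covers consistent estimates from an independent sample, the device used in \cite{Huey}. That paper assumes that $v\propto(\E X_i^T\tilde V^{-1}X_i)^{-1}e_j$ is sparse. If the columns of $Z_i$ are independent, then $\E Z_i^T\tilde V^{-1}Z_i$ is diagonal and $v$ has at most $s+1$ nonzero entries for every $\tilde V$. Our lower bounds use only such designs, so adding this sparsity assumption changes none of our results. Unlike \cite{Huey}, we do not require the $K$ rows of $X_i$ to have the same covariance matrix.
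\end{remark}

\begin{theorem}[The bias can be confined to $\cB$]\label{thm:upper}
Along any sequence of laws in $\cP$, $\norm{Q^{-1/2}\hat QQ^{-1/2}-I}_2=o_p(1)$. Moreover, there are a standard Gaussian matrix $G_n$ and a random $B_n\in(1+\delta)\cB$, independent of each other, such that for every deterministic sequence of matrices $W$,
\[\ip W{\hat\Xi}=\ip W{V^{1/2}G_nQ^{1/2}+\tau_nB_n}+o_p\{\sigma(W)+\tau_n\bar b(W)\}.\]
\end{theorem}

For the converse, take any list $R^{(1)},\dots,R^{(n)}\in\cR$. Divide the nuisance columns into $n$ groups as evenly as possible, and let the columns be independent, with law $N(0,R^{(g)})$ in group $g$. For a $K\times K$ matrix $A$, let $\Po_A$ be the law of $n$ iid clusters with this $Z_i$ and with
\[D_i\sim N(0,Q),\qquad Y_i\mid D_i\sim N(n^{-1/2}AQ^{-1}D_i,\,V),\qquad (Y_i,D_i)\text{ independent of }Z_i .\]
Unless $A$ is a multiple of $Q$, this law violates the mean model.

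\begin{theorem}[Every bias in $\cB$ can be hidden]\label{thm:lower}
Fix $\delta\in(0,1)$. Suppose that $\tr(V^{-1}R)\tr(Q^{-1}B^TR^{-1}B)\le(1-\delta)^2$ for some $R$ in the list, and let $h\in\mathbb R$. For all large $n$, uniformly in these choices, $\Po_{hQ+\tau_nB}$ is within total variation distance $sp^{-\delta^3/3}=o(1)$ of a mixture of laws $P^n$ with $P\in\cP$ and $\theta(P)=h/\sqrt n$.
\end{theorem}

\section{Efficiency at and beyond Square-Root Sparsity}
In this section $K,V,Q,\cR$ are fixed.

\subsection{The Limiting Problem}
When $\tau_n\to\tau<\infty$, the two theorems reduce the problem to estimating $h$ from one matrix,
\begin{equation}\label{eq:limit}
\Xi=hQ+\tau B+V^{1/2}GQ^{1/2},\qquad h\in\mathbb R,\quad B\in\cB,
\end{equation}
where $G$ is standard Gaussian.

\begin{theorem}\label{thm:limit}
Let $\tau_n\to\tau\in[0,\infty)$, and let $\mathcal L(x)$ be a bounded, continuous, nondecreasing function of $|x|$. Then
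\[\lim_{n\to\infty}\ \inf_T\sup_{P\in\cP}\E_P\,\mathcal L\{\sqrt n(T-\theta)\}=\inf_\phi\sup_{h\in\mathbb R,\,B\in\cB}\E\,\mathcal L\{\phi(\Xi)-h\}.\]
\end{theorem}

\subsection{The Optimal Working Covariance}
Let $\cC=\{cR:c>0,\ R\in\cR\}$, a convex cone. For $t>0$ define
\begin{align*}
R_t&=\arg\min\bigl\{\tr[(V+R)^{-1}Q]:R\in\cC,\ \tr(V^{-1}R)=t\bigr\},&W_t&=(V+R_t)^{-1},\\
R_*&=\arg\min\bigl\{\tr(V^{-1}R)+\tr(R^{-1}Q):R\in\cC\bigr\},&\kappa&=\min_{R\in\cR}\{\tr(V^{-1}R)\tr(R^{-1}Q)\}^{1/2}.
\end{align*}
The minimizers exist because $\cR$ is compact, and they are unique by strict convexity.

Call an estimator $T$ \emph{classically efficient} if, under every sequence of laws $\Po_0$,
\begin{equation}\label{eq:eff}
\sqrt n\,T=\Delta\,n^{-1/2}\textstyle\sum_iD_i^TV^{-1}Y_i+o_p(\Delta^{1/2}).
\end{equation}
This asks for the efficient influence function of \cite{Huey} only at the simplest laws, where $\beta=0$ and the columns of $X_i$ are independent. Define
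\[\mathrm{MSE}(T)=\lim_{c\to\infty}\limsup_{n\to\infty}\sup_{P\in\cP}\E_P\min\{n(T-\theta)^2,c\}.\]

\begin{theorem}\label{thm:weights}
Let $\tau_n\to\tau\in(0,\infty)$.
\begin{enumerate}
\item[(a)] Consider tests of $\theta\le0$ against $\theta\ge h/\sqrt n$, where $h>0$, with asymptotic level $\alpha$ uniformly over $\cP$. If $h\le2\tau/\kappa$, the asymptotic maximin power is $\alpha$. Otherwise there is $t>0$ with $h\,t\,b(W_t)=2\tau$, and the asymptotic maximin power is $\Phi\{h\sigma(W_t)-z_\alpha\}$. It is approached, as $\delta\downarrow0$, by the test that rejects when
\[\sqrt n\,\tr(W_tQ)\,\hat T(V+R_t)>(1+\delta)\tau\,b(W_t)+z_\alpha\sigma(W_t).\]
\item[(b)] Let $t=\tau^2$. Then $\mathrm{MSE}\{\hat T(V+R_t)\}\le(1+\delta)^2/\tr(W_tQ)$, while every classically efficient $T$ has
\[\mathrm{MSE}(T)\ \ge\ \Delta+\tau^2\Delta^2b(V^{-1})^2\ \ge\ 1/\tr(W_tQ).\]
The last inequality is strict unless $R_t\propto V$. In particular it is strict whenever $Q\in\cC$ and $Q\not\propto V$, and then no classically efficient estimator is minimax.
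\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:beyond}
Let $\tau_n\to\infty$. Then
\[\sup_{P\in\cP}P\Bigl\{|\hat T(R_*)-\theta|>(1+2\delta)\frac{s\log p}{n\kappa}\Bigr\}\to0,\qquad
\liminf_{n\to\infty}\ \inf_T\sup_{P\in\cP}P\Bigl\{|T-\theta|\ge(1-\delta)\frac{s\log p}{n\kappa}\Bigr\}\ge\frac12 .\]
\end{theorem}

\begin{corollary}\label{cor:forms}
\begin{enumerate}
\item[(a)] Let $\cR=\cR_{\rm all}$ with $M^4>\mu_1/\mu_K$. Then
\[R_*=V\#Q,\qquad\kappa=\textstyle\sum_k\sqrt{\mu_k}.\]
For all sufficiently large $t$, $V+R_t$ is exactly proportional to $V\#Q$, and $1/\tr(W_tQ)=(K+t)/\kappa^2$.
\item[(b)] If $\cR$ consists of multiples of one matrix $R$, then $V+R_t=V+tR/\tr(V^{-1}R)$ and $R_*\propto R$.
\end{enumerate}
\end{corollary}

Thus, for matrix normal nuisance covariates and $\tau_n\to\infty$, one should weight by the covariance of those covariates and ignore that of the errors.

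\begin{remark}[Why a geometric mean]
Diagonalizing $V$ and $Q$ together turns the diagonal of \eqref{eq:limit} into $K$ independent estimates of $h$ with variances $1/\mu_k$. The variance of a weighted average is smallest when $w_k\propto\mu_k$. For large $M$, hidden covariates can concentrate on any one of the $K$ directions, and the worst bias is close to $\tau\max_k|w_k|/\sqrt{\mu_k}$. This is smallest when $w_k\propto\sqrt{\mu_k}$, which is weighting by $V\#Q$. For example, let $K=4$, $Q=I$, and let $V$ be exchangeable with correlation $0.5$. Then $V\#Q$ is exchangeable with correlation $\sqrt5-2\approx0.24$.
\end{remark}

\section{Extension to Growing Clusters}
We again let $K,V,Q,\cR$ vary with $n$. The condition on $\mu_K$ below holds when $V$ and $Q$ have eigenvalues bounded away from zero and infinity. It also allows a few very large $\mu_k$.

\begin{theorem}\label{thm:grow}
Suppose that $K\mu_K/\sum_k\mu_k$ is bounded away from zero, and put
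\[r_n=\sqrt{\frac\Delta n}\,\Bigl(1+\frac{s\log p}{\sqrt{nK}}\Bigr).\]
\begin{enumerate}
\item[(a)] Uniformly over $\cP$, $\hat T(R_*)-\theta=O_p(r_n)$. No estimator has error $o_p(r_n)$ uniformly over $\cP$.
\item[(b)] If $s\log p=o(\sqrt{nK})$, then $\sqrt n\,\kappa\{\hat T(R_*)-\theta\}/\sigma(R_*^{-1})$ converges to $N(0,1)$ uniformly over $\cP$. If $s\log p/\sqrt{nK}\to\infty$, both conclusions of Theorem \ref{thm:beyond} hold.
\item[(c)] Suppose also that $\mu_1/\sum_k\mu_k$ is bounded away from zero and that $s\log p/\sqrt n\to\infty$. Then every classically efficient $T$ satisfies
$\sup_{P\in\cP}P\{|T-\theta|>c\sqrt{\Delta/n}\}\to1$ for every $c>0$.
\end{enumerate}
\end{theorem}

For example, take independent errors, $V=I$, and exchangeable covariates, $Q=(1-\rho)I+\rho\mathbf 1\mathbf 1^T$ with $\cR=\{Q\}$ and fixed $\rho\in(0,1)$. Both eigenvalue conditions hold and $\Delta=1/K$. Working independence is correctly specified. Yet any estimator with its influence function fails to be uniformly $\sqrt{nK}$-consistent once $s\log p\gg\sqrt n$. The incorrect working covariance $Q$ gives asymptotically normal inference at that rate whenever $s\log p\ll\sqrt{nK}$.

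\section{Discussion}
A working covariance determines how exposed an estimator is to covariates that are too weak to be selected, as well as its variance. When $s\log p\ll\sqrt n$ only the variance matters. From that point on, the optimal working covariance is the error covariance plus the covariance of a least favorable undetected signal.

The results have several limits. They concern Gaussian data, the identity link, and $p$ growing faster than every power of $n$. We have not found the exact bias set for polynomial $p$, nor treated $K^2\gtrsim\log p$. The estimator takes $s$ as an input and searches over subsets, and we do not know whether a Dantzig-type relaxation can attain the same bias set. Under squared error with finite $\tau$, we have shown that $\hat T(V+R_t)$ improves on every classically efficient estimator, but the exact minimax rule in \eqref{eq:limit} may be nonlinear. We make no claim about finite-sample performance.

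\appendix
\section{Proofs}
The model and the procedure are equivariant under $(Y_i,X_i)\mapsto(cAY_i,AX_i)$ for $c>0$ and invertible $A$. We may therefore pass to \emph{normalized coordinates}, in which $Q=I$ and $V$ is diagonal with $\tr V^{-1}=1$. In these coordinates
\begin{equation}\label{eq:norm}
\Delta=1,\qquad\norm{V^{-1}}_F\le\norm{V^{-1/2}}_F=1,\qquad\norm W_F\le\bar b(W).
\end{equation}
Constants $c,C>0$ depend only on $M$ and $\delta$. Assumption \ref{a4} gives $k_n/s\to\infty$, $k_n\log p=o(n)$, $\omega_n\to\infty$ and $\omega_n^2K^2=o(\log p)$.

\subsection{Proof of Theorem \ref{thm:upper}}
Use normalized coordinates. For a vector $a$ and an array $H$, let $x=(a,H)$ and $\norm x^2=\norm a_2^2+\norm H^2$. Define vectors in $\mathbb R^{2K}$ and a quadratic form by
\[f_i(x)=(V^{-1/2}Z_ia,\ Z_i[H]),\qquad\xi_i=(V^{-1/2}\varepsilon_i,\ U_i),\qquad q(x)=n\,\E\norm{f_1(x)}_2^2 .\]
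In such expectations $x$ is held fixed, even when we later substitute a random value. Assumption \ref{a2} gives $q(x)\asymp n\norm x^2$. Put
\[\nu(S)=\frac1n\sum_{m\in S}\Bigl\lVert\sum_i\xi_i(Z_i^m)^T\Bigr\rVert_F^2 .\]
By Cauchy--Schwarz, for $H$ supported in $S$,
\begin{equation}\label{eq:cs}
\Bigl|\sum_i\varepsilon_i^TV^{-1/2}Z_i[H]\Bigr|\vee\Bigl|\sum_iU_i^TZ_i[H]\Bigr|\le\sqrt{n\nu(S)}\,\norm H .
\end{equation}
For a matrix $A$, the vector $AZ_ia$ equals $Z_i[H]$ with $H_m=a_mA$, and then $\norm H=\norm a_2\norm A_F$.

Let $J=\supp\gamma\cup\supp\Gamma$. Join $m\ne m'$ by an edge if $\norm{\Cov(Z_i^m,Z_i^{m'})}_2>1/n$; splitting supports along such a graph is an idea from \cite{JZZ}. For a constant $C_1$, let $\mathcal F$ be the family of sets $S\supseteq J$ with $|S|\le C_1s$ such that every connected component of the graph induced on $S$ meets $J$.

We work on the events of Lemmas \ref{lem:conc} and \ref{lem:pilot}, whose probability tends to one. Write $\lambda=(2+\delta)\log p$ and $x=(\gamma'-\gamma,\Gamma'-\Gamma)$. Up to an additive constant, criterion \eqref{eq:select} is $\Psi(x)+\lambda|S|$, where
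\[\Psi(x)=\sum_i\norm{f_i(x)}_2^2-2\sum_i\{\xi_i+(\zeta_i,0)\}^Tf_i(x)\]
and $\sum_i\norm{\zeta_i}_2^2=o(\ell)$ by Lemma \ref{lem:pilot}. Let $x$ be supported in a set $S$ with $|S|\le2k_n$. Lemma \ref{lem:conc}(b) gives
\[2\Bigl|\sum_i\xi_i^Tf_i(x)\Bigr|\le\frac{q(x)}{1+\delta/4}+\{2+\delta/2+o(1)\}|S|\log p .\]
By Lemma \ref{lem:conc}(a), the quadratic term of $\Psi$ is $\{1+o(1)\}q(x)$, and the term involving $\zeta_i$ is at most $o(1)q(x)+o(\ell)$ in absolute value. Therefore
\begin{equation}\label{eq:coercive}
\Psi(x)+\lambda|S|\ge c\{q(x)+|S|\log p\}-o(\ell).
\end{equation}

\emph{Step 1: a crude bound.} Let $\hat x=(\hat a,\hat H)=(\hat\gamma-\gamma,\hat\Gamma-\Gamma)$, which is supported in $\bar S=\hat S\cup J$. Comparison with the true parameters gives $\Psi(\hat x)+\lambda|\hat S|\le2s\lambda$, so $\Psi(\hat x)+\lambda|\bar S|\le4s\lambda$. By \eqref{eq:coercive}, $q(\hat x)\le C\ell$ and $|\bar S|\le C_1s$ for a constant $C_1$, which we use to define $\mathcal F$.

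\emph{Step 2: the selected set fits little noise.} Let $S_1\in\mathcal F$ be the union of the components of $\bar S$ that meet $J$, and let $S_2=\bar S\setminus S_1\subseteq\hat S$. Split $\hat x=x_1+x_2$ accordingly. No edge joins $S_1$ to $S_2$, so
\[|\E f_1(x_1)^Tf_1(x_2)|\le n^{-1}\sqrt{|S_1||S_2|}\,\norm{x_1}\norm{x_2}=o(\ell/n).\]
With Lemma \ref{lem:conc}(a), this yields $\Psi(\hat x)=\Psi(x_1)+\Psi(x_2)+o(\ell)$. The true parameters vanish on $S_2$, so $x_1$ corresponds to a competitor in \eqref{eq:select} supported in $\hat S\setminus S_2$. Hence $\Psi(x_2)+\lambda|S_2|\le o(\ell)$, and \eqref{eq:coercive} gives $|S_2|\log p=o(\ell)$. By Lemma \ref{lem:conc}(c),
\begin{equation}\label{eq:nu}
\nu(\bar S)=\nu(S_1)+\nu(S_2)=o(\ell).
\end{equation}
It follows from \eqref{eq:cs} that
\begin{equation}\label{eq:pop}
\Psi(x)=q(x)+o(\ell)\quad\text{uniformly over $x$ supported in $\bar S$ with $q(x)\le C\ell$.}
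\end{equation}

\emph{Step 3: the sharp bound.} For an independent copy $Z$ of $Z_1$, and with $\hat x$ held fixed, let
\[R=\Var(Z\hat a),\qquad B=\Cov(Z\hat a,Z[\hat H]).\]
If $\hat a=0$, then $B=0$. Otherwise $R/\norm{\hat a}_2^2\in\cR$, and we consider the competitor
\[\gamma'=\gamma,\qquad\Gamma'_m=\hat\Gamma_m-\hat a_mB^TR^{-1}.\]
It is supported in $\hat S\cup\supp\gamma$, which has at most $|\hat S|+s\le k_n$ elements. Its error is $x'=(0,H')$, where $Z[H']=Z[\hat H]-B^TR^{-1}Z\hat a$ is the residual from regressing $Z[\hat H]$ on $Z\hat a$. Thus
\[q(\hat x)-q(x')=n\{\tr(V^{-1}R)+\tr(B^TR^{-1}B)\}.\]
In particular $q(x')\le C\ell$. Optimality of $\hat x$ and \eqref{eq:pop} bound the left side by $\lambda s+o(\ell)=\{2+\delta+o(1)\}\ell$. By the arithmetic--geometric mean inequality, the product of the two traces is at most $\{(1+\delta)\ell/n\}^2$ for large $n$. This product does not depend on the scale of $R$, so $(n/\ell)B\in(1+\delta)\cB$. Define $B_n=(n/\ell)B$ whenever this inclusion holds and $B_n=0$ otherwise. Then $B_n$ depends on the data only through $(X_i,Y_i^*)_{i\le n}$.

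\emph{Step 4: the expansion.} Since $\hat U_i=U_i-Z_i[\hat H]$ and $\sum_i\norm{Z_i[\hat H]}_2^2=O(\ell)$, we have $\norm{\hat Q-I}_2=o(1)$. By the normal equations,
\[\sqrt n\,\ip W{\hat\Xi}=\sum_i(\varepsilon_i-Z_i\hat a)^TW(U_i-Z_i[\hat H]).\]
By \eqref{eq:cs}, the two cross terms are at most $\sqrt{n\nu(\bar S)}\,\bar b(W)\norm{\hat H}$ and $\sqrt{n\nu(\bar S)}\,\norm W_F\norm{\hat a}_2$. Both are $o\{\ell\,\bar b(W)\}$ by \eqref{eq:norm}, \eqref{eq:nu} and Step 1. By Lemma \ref{lem:conc}(a), the product of the two estimation errors contributes $n\ip WB+o(\ell\norm W_F)$. Given the covariates, $\sum_i\varepsilon_i^TW(U_i-\tilde U_i)$ is centered with variance $O_p\{\ell\,\bar b(W)^2\}$, by Lemma \ref{lem:pilot}. Hence
\[\ip W{\hat\Xi}=\ip{V^{1/2}W}{\tilde G}+\tau_n\ip W{B_n}+o_p\{\tau_n\bar b(W)\},\qquad\tilde G=n^{-1/2}\sum_iV^{-1/2}\varepsilon_i\tilde U_i^T .\]

\emph{Step 5: independence.} Condition on $X=(X_i)_{i\le n}$, which determines the $\tilde U_i$ and $\tilde Q=n^{-1}\sum_i\tilde U_i\tilde U_i^T$. Then $\vect\tilde G$ is centered Gaussian, with covariance $I+o_p(1)$ in operator norm. Write $V^{-1/2}\varepsilon_i=n^{-1/2}\tilde G\tilde Q^{-1}\tilde U_i+\varepsilon_i^\perp$. The least squares residuals $\varepsilon_i^\perp$ are conditionally independent of $\tilde G$. The $Y_i^*$, and hence $B_n$, are measurable with respect to the $\sigma$-field $\mathcal G$ generated by $X$, the $\varepsilon_i^\perp$ and $\tilde G+\omega_n\Omega\tilde Q$.

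Given $\mathcal G$, $\vect\tilde G$ has a normal law $N(m_n,\Sigma_n)$. Because $\omega_n\to\infty$, the Gaussian conditioning formulas give $\norm{\Sigma_n-I}_2=o_p(1)$, $\E(m_n\mid X)=0$ and $\norm{\Var(m_n\mid X)}_2=o_p(1)$. Define $\vect G_n=\Sigma_n^{-1/2}(\vect\tilde G-m_n)$. Then $G_n$ is standard Gaussian and independent of $\mathcal G$, and $\ip{V^{1/2}W}{\tilde G-G_n}=o_p\{\sigma(W)\}$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
Let $\theta=h/\sqrt n$ and $B'=(\ell/n)B$. Under $\Po_{hQ+\tau_nB}$, the vector $w_i=(Y_i-\theta D_i,\,D_i)$ is independent of $Z_i$ and has covariance
\[\Lambda=\begin{pmatrix}V+B'Q^{-1}B'^T&B'\\B'^T&Q\end{pmatrix}.\]
Choose $a>0$ so that $R'=sa^2R$ has $\tr(V^{-1}R')=(1-\delta)\ell/n$. The hypothesis gives $\tr(Q^{-1}B'^TR'^{-1}B')\le(1-\delta)\ell/n$. These two bounds imply $\norm{V^{-1/2}B'Q^{-1/2}}_2\le\ell/n$.

\emph{The mixture.} Among the columns with covariance $R$, take disjoint blocks $I_1,\dots,I_s$ of common size $N=\lfloor(p-1)/(ns)\rfloor=p^{1-o(1)}$. Draw $m_l$ uniformly from $I_l$, independently over $l$. Keep the law of $Z_i$, and in \eqref{eq:model} set
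\[\gamma_{m_l}=a,\qquad\Gamma_{m_l}=aB'^TR'^{-1},\qquad\Var(\varepsilon_i)=V+B'Q^{-1}B'^T-R',\qquad\Var(U_i)=Q-B'^TR'^{-1}B',\]
with all other coefficients zero. The bounds above give Assumption \ref{a3}. Assumption \ref{a2} holds because $\Var(D_i)=Q$ and $\cR$ is convex. So this law belongs to $\cP$.

Under this law $\Var(w_i)=\Lambda$. Put $z_i^m=R^{-1/2}Z_i^m$. The vector $w_i$ is uncorrelated with every column other than $m_1,\dots,m_s$, and
\[\Cov(w_i,z_i^{m_l})=F:=a\begin{pmatrix}I\\B'^TR'^{-1}\end{pmatrix}R^{1/2}.\]
With $\Lambda_0=\operatorname{diag}(V,Q)$,
\begin{equation}\label{eq:info}
s\,\tr(F^T\Lambda_0^{-1}F)=\tr(V^{-1}R')+\tr(Q^{-1}B'^TR'^{-1}B')\le2(1-\delta)\ell/n .
\end{equation}
Consequently $\norm{\Lambda_0^{-1/2}(\Lambda-lFF^T)\Lambda_0^{-1/2}-I}_2=O(\ell/n)$ for $0\le l\le s$.

\emph{One column at a time.} Each step below is a soft-covering argument in the sense of \cite{Wyner,HV}. For $0\le l\le s$, let $\mathbb P_{m_1,\dots,m_l}$ be the Gaussian law of the sample in which $w_i$ and $Z_i$ have the marginals above, and only the columns $m_1,\dots,m_l$ have cross-covariance $F$ with $w_i$, the others having none. It exists because $\Lambda-lFF^T\succ0$. The case $l=0$ is $\Po_{hQ+\tau_nB}$, and the case $l=s$ is the law just constructed.

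Fix $m_1,\dots,m_{l-1}$ and put $w_i'=w_i-F\sum_{r<l}z_i^{m_r}$. Under $\mathbb P_{m_1,\dots,m_{l-1}}$, $w_i'$ is independent of $Z_i$ with covariance $\Lambda'=\Lambda-(l-1)FF^T$. Adding $m\in I_l$ changes only the dependence between $w_i'$ and $z_i^m$. The resulting likelihood ratios $L_m$, $m\in I_l$, are therefore iid with mean one, given $(w_i')_{i\le n}$. The canonical correlations $\varrho_k$ of $w_i'$ and $z_i^m$ under the new law satisfy, by \eqref{eq:info},
\[\sum_k\varrho_k^2=\tr(F^T\Lambda'^{-1}F)\le\{2(1-\delta)+o(1)\}\frac{\log p}n=o(1).\]
For a standard normal pair with correlation $\varrho$, the log-likelihood ratio against independence is distributed as $-\frac12\log(1-\varrho^2)+\frac\varrho2(g_1^2-g_2^2)$, with $g_1,g_2$ independent $N(0,1)$. Changing measure, we find that under $\mathbb P_{m_1,\dots,m_{l-1}}$,
\[\E L_m^{1+\delta}=\prod_k(1-\varrho_k^2)^{-n\delta/2}(1-\delta^2\varrho_k^2)^{-n/2}\le p^{\,\delta(1+\delta)(1-\delta)+o(1)}.\]
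The von Bahr--Esseen inequality \cite{vBE} states that $\E|\sum_mx_m|^r\le2\sum_m\E|x_m|^r$ for independent centered variables and $1\le r\le2$. Applied conditionally, it gives
\[\E\Bigl|\frac1N\sum_{m\in I_l}L_m-1\Bigr|^{1+\delta}\le4N^{-\delta}\,\E L_m^{1+\delta}\le p^{-\delta^3+o(1)}.\]
So averaging over $m_l$ moves the law by at most $p^{-\delta^3/3}$ in total variation, for large $n$. Average over $m_1,\dots,m_{l-1}$ and sum over $l\le s$. \qed

\subsection{Proof of Theorem \ref{thm:limit}}\label{app:limit}
\emph{Lower bound.} Let the list consist of the first $n$ terms of a dense sequence in $\cR$. By continuity, Theorem \ref{thm:lower} applies to each fixed $B\in c\cB$ with $c<1$, once $n$ is large. The maximum risk of $T$ is therefore at least its risk for estimating $h/\sqrt n$ under $\Po_{hQ+\tau_nB}$, less $o(1)$.

Put $\Xi_n=n^{-1/2}\sum_iY_iD_i^T$. Under $\Po_0$, $\Xi_n$ converges in law to $V^{1/2}GQ^{1/2}$, and for $A_n\to A$,
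\begin{equation}\label{eq:lan}
\log\frac{d\Po_{A_n}}{d\Po_0}=\ip{V^{-1}AQ^{-1}}{\Xi_n}-\tfrac12\norm{V^{-1/2}AQ^{-1/2}}_F^2+o_p(1).
\end{equation}
This is the log-likelihood ratio of the shift experiment $\Xi=A+V^{1/2}GQ^{1/2}$. Take a subsequence along which the maximum risk tends to its lower limit and $(\sqrt nT,\Xi_n)$ converges in law under $\Po_0$ on $[-\infty,\infty]\times\mathbb R^{K\times K}$. The limiting conditional law of the first coordinate given the second defines a randomized rule $\phi$. By Le Cam's third lemma \cite[Theorem 6.6]{vdV}, under $\Po_{hQ+\tau_nB}$ the variable $\sqrt nT$ converges in law to $\phi(\Xi)$, with $\Xi$ as in \eqref{eq:limit}. Replacing infinite values of $\phi$ by zero does not increase its loss. The risk of $\phi$ is continuous in $B$, so we may let $c\uparrow1$.

\emph{Upper bound.} Let $h=\sqrt n\,\theta$. By Theorem \ref{thm:upper},
\[n^{-1/2}\Bigl(\sum_iY_i\hat U_i^T\Bigr)\hat Q^{-1}Q=hQ+\hat\Xi\hat Q^{-1}Q=hQ+\tau B_n+V^{1/2}G_nQ^{1/2}+o_p(1).\]
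Add $\{(1+\delta)^2-1\}^{1/2}V^{1/2}G'Q^{1/2}$, with $G'$ an independent standard Gaussian matrix, and divide by $1+\delta$. Call the result $\Xi'$. The added noise turns the $o_p(1)$ term into an $o(1)$ error in total variation. Since $B_n$ is independent of $G_n$, the law of $\Xi'$ is within $o(1)$ of a mixture over $B\in\cB$ of the laws \eqref{eq:limit} with $h/(1+\delta)$ in place of $h$.

For any rule $\phi$, take $\sqrt nT=(1+\delta)\phi(\Xi')$. Its maximum risk exceeds that of $\phi$ by at most $\sup_x|\mathcal L((1+\delta)x)-\mathcal L(x)|+o(1)$. This supremum tends to zero with $\delta$, because $\mathcal L$ is continuous with a finite limit at infinity. \qed

\subsection{Proof of Theorem \ref{thm:weights}}
The first-order condition for $R_t$ says that it maximizes $\tr(W_tRW_tQ)$ over $R\in\cC$ with $\tr(V^{-1}R)=t$. By \eqref{eq:b},
\begin{equation}\label{eq:foc}
t\,b(W_t)^2=\tr(W_tR_tW_tQ),\qquad\tr(W_tQ)=\sigma(W_t)^2+t\,b(W_t)^2 .
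\end{equation}

(a) The unique minimizer $R_t$ is continuous in $t$, and $t\,b(W_t)\to0$ as $t\to0$. As $t\to\infty$, we have $t\,\sigma(W_t)^2=O(1/t)$ and
\[t\,\tr(W_tQ)=\min\bigl\{\tr[(V/t+R)^{-1}Q]:R\in\cC,\ \tr(V^{-1}R)=1\bigr\}\to\kappa^2.\]
So $t\,b(W_t)\to\kappa$ by \eqref{eq:foc}, and the required $t$ exists when $h>2\tau/\kappa$. By Theorem \ref{thm:upper} and \eqref{eq:err}, the stated test has asymptotic level $\alpha$. Its asymptotic minimum power is at least
\[\Phi\Bigl\{\frac{h\tr(W_tQ)-2(1+\delta)\tau b(W_t)}{\sigma(W_t)}-z_\alpha\Bigr\}=\Phi\Bigl\{h\sigma(W_t)-\frac{2\delta\tau b(W_t)}{\sigma(W_t)}-z_\alpha\Bigr\}.\]

Conversely, let $B\in\cB$ and $c<1$, and use the list of Section \ref{app:limit}. By Theorem \ref{thm:lower}, any test of asymptotic level $\alpha$ has that level under $\Po_{c\tau_nB}$, and its minimum power is at most its power under $\Po_{hQ-c\tau_nB}$ plus $o(1)$. Apply \eqref{eq:lan} and the Neyman--Pearson lemma, and let $c\uparrow1$. The asymptotic minimum power is at most
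\[\Phi\bigl\{\norm{V^{-1/2}(hQ-2\tau B)Q^{-1/2}}_F-z_\alpha\bigr\}.\]
If $h\le2\tau/\kappa$, take $B=hQ/(2\tau)\in\cB$ to obtain $\alpha$. Otherwise take $B=R_tW_tQ/\{t\,b(W_t)\}$. It satisfies \eqref{eq:B} with $R\propto R_t$, by \eqref{eq:foc}. Then $hQ-2\tau B=hVW_tQ$, and the norm equals $h\sigma(W_t)$.

(b) By Theorem \ref{thm:upper}, including the independence of $G_n$ and $B_n$,
\[\mathrm{MSE}\{\hat T(V+R_t)\}\le\frac{\sigma(W_t)^2+(1+\delta)^2\tau^2b(W_t)^2}{\tr(W_tQ)^2}\le\frac{(1+\delta)^2}{\tr(W_tQ)} .\]
Let $T$ be classically efficient and put $W_0=\Delta V^{-1}$. By \eqref{eq:eff}, \eqref{eq:lan} and Le Cam's third lemma, $\sqrt nT$ converges to $N(c\tau\ip{W_0}B,\Delta)$ under $\Po_{c\tau_nB}$. For $B\in\cB$ and $c<1$, this law is within $o(1)$ of a mixture of laws in the model with $\theta=0$. Maximize over $B$ and let $c\uparrow1$ to get
\[\mathrm{MSE}(T)\ge\sigma(W_0)^2+\tau^2b(W_0)^2\ge\tr\{W_0(V+R_t)W_0Q\}\ge\frac{\tr(W_0Q)^2}{\tr(W_tQ)}=\frac1{\tr(W_tQ)} .\]
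The third inequality is Cauchy--Schwarz. Equality there requires $W_0\propto W_t$, that is, $R_t\propto V$.

If $R_t\propto V$, the first-order condition says that $V$ maximizes $\tr(V^{-1}RV^{-1}Q)/\tr(V^{-1}R)$ over $\cC$. This ratio equals $\sum_k\mu_k/K$ at $R=V$ and $\sum_k\mu_k^2/\sum_k\mu_k$ at $R=Q$. When $Q\in\cC$, all the $\mu_k$ must therefore be equal, so $Q\propto V$. \qed

\subsection{Proofs of Theorems \ref{thm:beyond} and \ref{thm:grow}}
Theorem \ref{thm:beyond} is the special case of Theorem \ref{thm:grow}(b) with $K,V,Q,\cR$ fixed, so we prove the latter theorem. Put $W=R_*^{-1}$. Optimality of the scale of $R_*$ gives $\tr(V^{-1}R_*)=\tr(WQ)=\kappa$. Differentiating along $R_*+uR$ at $u=0$ gives $\tr(WRWQ)\le\tr(V^{-1}R)$ for all $R\in\cC$. Hence $b(W)=1$.

Use normalized coordinates. Every $R\in\cR$ has eigenvalues in $[1/M,M]$, so $\kappa$ and all eigenvalues of $R_*$ are of order $\sqrt K$. The hypothesis on $\mu_K$ gives $\norm V_2=O(K)$. Therefore $\bar b(W)=O(1)$, and $\kappa\le\sigma(W)\le\sqrt K\,\bar b(W)$, where the first inequality is Cauchy--Schwarz. Theorem \ref{thm:upper} and \eqref{eq:err} now give
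\[\{1+o_p(1)\}\sqrt n\,\kappa\{\hat T(R_*)-\theta\}=\sigma(W)N_n+\tau_nb_n+o_p(\sqrt K+\tau_n),\]
with $N_n\sim N(0,1)$, $|b_n|\le1+\delta$ and $\sigma(W)\asymp\kappa\asymp\sqrt K$. This proves every claim about $\hat T(R_*)$.

For the lower bounds, let the list contain a multiple of $R_*$. Apply Theorem \ref{thm:lower} with $h=\pm(1-\delta)\tau_n/\kappa$ and $B=\mp(1-\delta)Q/\kappa$. In both cases $hQ+\tau_nB=0$. So two mixtures, with $\theta=\pm(1-\delta)\ell/(n\kappa)$, are each within $o(1)$ of $\Po_0$. Under one of them, $|T-\theta|\ge(1-\delta)\ell/(n\kappa)$ with probability at least $1/2-o(1)$. This proves the lower bound in (b), and it holds for any $\tau_n$. Also, $\Po_0$ and $\Po_{Q}$ lie in the model, have Kullback--Leibler divergence $1/2$, and have values of $\theta$ that differ by $n^{-1/2}=\sqrt{\Delta/n}$. The two bounds together give the lower bound in (a).

For (c), order the coordinates so that $(V^{-1})_{11}=\mu_1$, which is at most one and bounded away from zero. Fix $x>0$ and let $A=xe_1e_1^T$. Since $\tau_n\to\infty$, Theorem \ref{thm:lower} applies with $h=0$ and $B=A/\tau_n$. So $\Po_A$ is within $o(1)$ of a mixture of laws with $\theta=0$. The divergence of $\Po_A$ from $\Po_0$ is $x^2\mu_1/2$, which is bounded, so $\Po_A$ is contiguous to $\Po_0$ and \eqref{eq:eff} holds under $\Po_A$. Its leading term then has mean $x\mu_1$ and variance $1+o(1)$. Apply Chebyshev's inequality and let $x\to\infty$. \qed

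\subsection{Proof of Corollary \ref{cor:forms}}
Part (b) is immediate. For (a), the convex function $\tr(V^{-1}R)+\tr(R^{-1}Q)$ has gradient $V^{-1}-R^{-1}QR^{-1}$, which vanishes at $V\#Q$. Both traces there equal $\sum_k\sqrt{\mu_k}$. The eigenvalues of $Q^{-1}(V\#Q)$ are $\mu_k^{-1/2}$, so $V\#Q$ is interior to $\cC$ when $M^4>\mu_1/\mu_K$. This identifies $R_*$ and $\kappa$.

For large $t$, the matrix $R=\kappa^{-1}(K+t)\,V\#Q-V$ therefore lies in $\cC$, and $\tr(V^{-1}R)=t$. At this $R$, the gradient of $\tr[(V+R)^{-1}Q]$ is a multiple of $V^{-1}$, which is normal to the constraint. Hence $R=R_t$ and $\tr(W_tQ)=\kappa^2/(K+t)$. \qed

\section{Proofs of Supporting Lemmas}
We keep the normalized coordinates and the notation from the proof of Theorem \ref{thm:upper}.

\begin{lemma}\label{lem:conc}
With probability tending to one, the following hold with deterministic $o(\cdot)$ terms.
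\begin{enumerate}
\item[(a)] For all $|S|\le2k_n$, the sample second-moment matrix of $(D_i,(Z_i^m)_{m\in S})$ lies between $1-o(1)$ and $1+o(1)$ times its expectation. Also $\norm{n^{-1}\sum_iU_iU_i^T-I}_2=o(1)$.
\item[(b)] For all $|S|\le2k_n$ and all $x$ supported in $S$, $\{\sum_i\xi_i^Tf_i(x)\}^2\le\{2+o(1)\}\,q(x)\,|S|\log p$.
\item[(c)] $\nu(S)\le C|S|\log p$ for all $S$. For any given constant $C_1$, $\max_{S\in\mathcal F}\nu(S)=o(\ell)$.
\end{enumerate}
In particular, by (a), $|n^{-1}\sum_iZ_i[H]^TZ_i[H']-\E Z_1[H]^TZ_1[H']|\le o(1)\norm H\norm{H'}$ for arrays supported in a common set of size at most $2k_n$.
\end{lemma}
\begin{proof}
We use two standard bounds. For $n$ iid $N(0,I_d)$ vectors with $d\le n$, the square roots of the eigenvalues of the sample second-moment matrix are within $\sqrt{d/n}+\sqrt{2u/n}$ of one, with probability at least $1-2e^{-u}$ \cite{DS}. Also $P(\chi_d^2>d+2\sqrt{du}+2u)\le e^{-u}$ \cite{LM}.

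For (a), take $d\le K(2k_n+1)$ and $u=3k_n\log p$, and use a union bound over at most $p^{2k_n}$ sets. The claim for $U_i$ follows from the same bound and Assumption \ref{a3}. The final claim of the lemma follows by treating the $K$ rows of the arrays separately and applying Cauchy--Schwarz.

For (b) and (c), condition on values of the $Z_i$ that satisfy the bounds in (a). The stacked vector $(\xi_i)_{i\le n}$ is centered Gaussian with covariance at most $(1+\eta_n)I$. The vectors $(f_i(x))_{i\le n}$ with $x$ supported in $S$ form a subspace of dimension $d\le(1+K^2)|S|$. The squared norm of the projection of $(\xi_i)$ on it is stochastically at most $(1+\eta_n)\chi^2_d$. Take $u=|S|\log(pn)$. By Assumption \ref{a4}, $d+2\sqrt{du}+2u=\{2+o(1)\}|S|\log p$. The failure probabilities sum to at most $\sum_{k\ge1}n^{-k}$. Cauchy--Schwarz and (a) give (b).

Similarly, for $|S|\le2k_n$, $\nu(S)$ is stochastically at most $C\chi^2_{2K^2|S|}$. Applying this to singletons with $u=2\log p$ gives the first claim in (c), because $\nu$ is additive. Since $\sum_{m'}\norm{\Cov(Z_i^m,Z_i^{m'})}_F^2\le KM^2$, each vertex of the graph has degree at most $KM^2n^2$. Every member of $\mathcal F$ can be built from $J$ by adding at most $C_1s$ vertices, each adjacent to one already present. Hence $\log|\mathcal F|=O(s\log n)$. Taking $u=\log|\mathcal F|+\log n$ gives $\max_{S\in\mathcal F}\nu(S)=O\{s(K^2+\log n)\}=o(\ell)$.
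\end{proof}

\begin{lemma}\label{lem:pilot}
We have $\sum_i\norm{\tilde U_i-U_i}_2^2=O_p(\ell)$ and $\norm{\tilde Q-I}_2=o_p(1)$. The vectors
$\zeta_i=V^{-1/2}\{Y_i^*-Y_i-(\tilde\theta-\theta)D_i\}$ satisfy $\sum_i\norm{\zeta_i}_2^2=o_p(\ell)$.
\end{lemma}
\begin{proof}
Let $\tilde H=\tilde\Gamma-\Gamma$, which has at most $2s$ nonzero blocks. Optimality of $\tilde\Gamma$, \eqref{eq:cs} and Lemma \ref{lem:conc} give
\[cn\norm{\tilde H}^2\le\sum_i\norm{Z_i[\tilde H]}_2^2\le2\sum_iU_i^TZ_i[\tilde H]\le C\sqrt{n\ell}\,\norm{\tilde H}.\]
So $\norm{\tilde H}^2=O_p(\ell/n)$, which proves the first two claims. The perturbations $d_i=V^{-1/2}(Y_i^*-Y_i)$ then satisfy $\sum_i\norm{d_i}_2^2=O_p(\omega_n^2K^2)=o_p(\ell)$.

By Assumption \ref{a2}, the block row $(\Gamma_1,\dots,\Gamma_{p-1})$ has operator norm at most $M$. Hence $\Var(\vect X_i)$ has eigenvalues in $[c,C]$. Let $(a_0,\tilde a)$ be the error of the least squares fit in Step 2 of the procedure, and put $\rho^2=\sum_i\norm{V^{-1/2}(a_0D_i+Z_i\tilde a)}_2^2$. Lemma \ref{lem:conc}(a) and optimality give
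\[cn(a_0^2+\norm{\tilde a}_2^2)\le\rho^2\le2|a_0|\Bigl|\sum_i\varepsilon_i^TV^{-1}D_i\Bigr|+C\sqrt{n\ell}\,\norm{\tilde a}_2+o_p(\sqrt\ell)\,\rho .\]
The sum on the right is centered with variance $O(n)$, so $\norm{\tilde a}_2^2=O_p(\ell/n)$.

The normal equations for $\tilde\Gamma$ give $\sum_iD_i\tilde U_i^T=n\tilde Q$. Therefore
\[n\tr(V^{-1}\tilde Q)(\tilde\theta-\theta)=\sum_i\tilde U_i^TV^{-1}\varepsilon_i+\sum_i\tilde U_i^TV^{-1/2}d_i-\sum_i(U_i-Z_i[\tilde H])^TV^{-1}Z_i\tilde a,\]
where $\tr(V^{-1}\tilde Q)=1+o_p(1)$. The first sum is $O_p(\sqrt n)$, by conditioning on $X$. The second is $o_p(\sqrt{n\ell})$, by Cauchy--Schwarz. The third is $O_p(\ell)$, by \eqref{eq:norm}, \eqref{eq:cs} and Lemma \ref{lem:conc}. Since $\ell\to\infty$ and $\ell=o(n)$, we get $n(\tilde\theta-\theta)^2=o_p(\ell)$. Finally $\sum_i\norm{V^{-1/2}D_i}_2^2=O_p(n)$, and the last claim follows.
\end{proof}

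\end{document}
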